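\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Minimal Number of Modes in Second--Order Realizations of Jump Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how few modes a jump linear system (JLS) with hidden i.i.d.\ switching needs in order to reproduce exactly the second--order statistics of a given one, when the state dimension is unrestricted. If the statistics are the mean and covariance of the random impulse response, the answer is $\rho$ or $\rho+1$, where $\rho$ is computed in polynomial time from the ranks of certain covariance matrices. A realization with $\rho+1$ modes exists in polynomial dimension. Deciding between the two values is NP--hard, and so is deciding whether two modes suffice. If only the mean and covariance of the output under each single real input must be matched, the least number of modes is NP--hard to approximate within any constant factor. Both hardness results hold for single--input single--output systems with finite impulse response.
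\end{abstract}

\section{Introduction}
A jump linear system (JLS) evolves linearly, with a transition matrix drawn at each step from a finite list of modes~\cite{costa}. In this work the draws are independent, identically distributed and hidden. Such a model has two sizes, the state dimension $n$ and the number of modes $s$. For LTI systems the least possible dimension is the rank of a Hankel matrix~\cite{ho}. We look for a comparable formula for the number of modes.

Sarkar, Roozbehani and Dahleh~\cite{srd} proposed to recover both sizes from second moments of the random Hankel matrix $\HH$ that maps past inputs to future outputs. They first fix the minimal dimension. They then seek the number of modes as the least rank of a positive semi--definite matrix in a non--convex program, and argue informally that this step is hard. The order of the two minimizations matters. Example~\ref{ex:trade} gives statistics that need about $n/2$ modes in their minimal dimension $n$, and only two modes in a larger one. This leads to our question: \emph{how many modes do the second--order statistics force, whatever the state dimension?}

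The exchange of modes for states was studied in~\cite{westra} for piecewise linear systems whose state may be reset at each switch. There one mode is always enough. The stochastic realization theory of~\cite{petreczky,rouphael} minimizes the dimension for a given, observed switching process. Mode reduction~\cite{du} merges similar modes and yields an approximate model on the same state space. For systems with multiplicative noise and observed state,~\cite{xing} describes the noise covariances that produce the same second--moment dynamics, again in a fixed dimension. We know of no earlier formula or complexity result for the question above.

The answer depends on which second moments are to be matched. The analysis in~\cite{srd} is based on $\E[\HH\otimes\HH]$, which is measured by applying two inputs under the same switching sequence. For this data, together with the mean, we define ranks $r_1,r_2,\ldots$ and show that the least number of modes is $\rho$ or $\rho+1$, where
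\[
\rho=\max_{\ell\ge1}\big\lceil (1+r_\ell)^{1/\ell}\big\rceil .
\]
No stability, controllability or non--degeneracy assumption is needed. Both values occur, and telling them apart is NP--hard. With one real input per run, as in the experiment of~\cite{srd}, one sees $\E[\HH\otimes\HH]$ only on symmetric tensors. For this weaker data, approximating the least number of modes within any constant factor is NP--hard. Throughout, moments are assumed to be known exactly.

Our tools are classical. We use the orthogonal expansion of functions of independent variables~\cite{hoeffding}, weighted automata~\cite{berstel}, and the ideas of splitting subspaces and minimum--phase factors~\cite{lindquist}. We also use the swap transform of~\cite{srd}, which is Choi's matrix~\cite{choi}.

Section~\ref{model} sets up the model and the two notions of equivalence. Section~\ref{algorithm} defines $\rho$ and gives the algorithm that computes it. The theorems are stated and proved in Section~\ref{results}, and Section~\ref{conclusions} lists what remains open.

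\section{Mathematical Notation}
We write $[s]=\{1,\ldots,s\}$, and $[a,b]$ for an interval of integers, whose length is $b-a+1$. The transpose of $A$ is $A^\top$, its Frobenius norm is $\|A\|_F$, and $\vect(A)$ stacks its columns. The symbols $\otimes$ and $\oplus$ denote the Kronecker product and the direct sum, and $\preceq$ is the semi--definite order. The principal submatrix of $R$ on a set $S$ is $R[S]$, and $\mathbf 1$ is the all--ones vector. A word $w$ has length $|w|$, and $0^i$ is the word of $i$ zeros. The spectral density of a centered stationary process $\psi$ is $\sum_\tau\E[\psi(t)\psi(t-\tau)^\top]z^\tau$. The process is white if its density is constant.

\section{System Model}
\label{model}
A JLS $\Sigma$ with $s$ modes and dimension $n$ is given by
\begin{equation}
\label{jls}
x_{k+1}=A_{\theta(k)}x_k+Bu_k,\qquad y_k=Cx_k ,
\end{equation}
where $A_i\in\R^{n\times n}$, $B\in\R^{n\times p}$ and $C\in\R^{m\times n}$. The variables $\theta(k)\in[s]$, $k\in\mathbb Z$, are i.i.d.\ with probabilities $\pi_i>0$. Inputs are deterministic and finitely supported, and the state is zero before the input starts. We call $\Sigma$ rational if its matrices and probabilities are rational. It is mean--square stable if $\E\|A_{\theta(d)}\cdots A_{\theta(1)}\|_F^2\to0$.

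The impulse response of $\Sigma$ is the random family
\[
h[a,b]=CA_{\theta(b)}\cdots A_{\theta(a)}B ,
\]
with $h[a,a-1]=CB$ and $h[a,b]=0$ for $b<a-1$. Thus $y_t=\sum_k h[k+1,t-1]u_k$. The \emph{kernel} of $\Sigma$ is
\[
K(I,J)=\Cov(\vect h[I],\vect h[J]).
\]
It is invariant under a common shift of $I$ and $J$, and vanishes unless the two intervals meet.

\begin{definition}
Two JLS, of any dimensions, are \emph{Hankel equivalent} if their impulse responses have the same mean and the same kernel. They are \emph{output equivalent} if, for every real input, their output processes have the same mean and covariance. We write $s_H(\Sigma)$ and $s_Y(\Sigma)$ for the least number of modes of a JLS that is Hankel equivalent, respectively output equivalent, to $\Sigma$.
\end{definition}

Let $\HH=(h[k+1,t-1])_{T\le t<2T,\,0\le k<T}$. Two intervals of length less than $T$ that meet can be shifted so that both index blocks of $\HH$. Hence Hankel equivalence means that $\E\HH$ and $\E[\HH\otimes\HH]$ agree for all $T$. It implies output equivalence, so $s_Y\le s_H$. When $m=p=1$,
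\[
\Cov(y_{b+1},y_{b'+1})=\sum_{a,a'}K([a,b],[a',b'])\,u_{a-1}u_{a'-1}.
\]
In this case output equivalence means equality of the means and of all the sums
\begin{equation}
\label{sym}
K([a,b],[a',b'])+K([a',b],[a,b']).
\end{equation}
The same kind of symmetrization appears in~\cite{xing}.

We now expand $h$ in orthogonal noises. Choose functions $\phi_0=1,\phi_1,\ldots,\phi_{s-1}$ on $[s]$ that are orthonormal for $\pi$, and write $A_i=\sum_j\phi_j(i)N_j$. Then $N_0=\E A_{\theta(k)}$. For a word $w=w_1\cdots w_d$ over $\{0,\ldots,s-1\}$ put
\[
N_w=N_{w_1}\cdots N_{w_d},\qquad f(w)=CN_wB .
\]
We call $f$ the \emph{series} of $\Sigma$. Conversely, any $N_0,\ldots,N_{s-1},B,C$ and any positive probabilities define a JLS with $s$ modes.

\begin{definition}
A \emph{core} is a nonempty word whose first and last letters are nonzero. Its noise is
\[
\xi_v(t)=\prod_{k=1}^{|v|}\phi_{v_k}\big(\theta(t-k+1)\big),
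\]
and the \emph{window} of $\xi_v(t)$ is $[t-|v|+1,t]$.
\end{definition}

The variables $\xi_v(t)$ are centered and orthonormal. Those with window inside an interval $I$ form a basis of the centered functions of $\theta|_I$. Padding cores on the right with zeros shows that the number of cores of length at most $\ell$ is
\begin{equation}
\label{count}
c_s(\ell)=(s-1)s^{\ell-1}.
\end{equation}
Every word with a nonzero letter is $0^iv0^j$ for a unique core $v$. Therefore, for $a\le b$,
\begin{equation}
\label{expansion}
h[a,b]=f(0^{b-a+1})+\sum_{v,t}g_v(b-t,t-a)\,\xi_v(t),
\end{equation}
where $g_v(i,j)=f(0^iv0^{j-|v|+1})$ for $i\ge0$ and $j\ge|v|-1$, and $g_v(i,j)=0$ otherwise.

\begin{remark}
\label{graphs}
We will build systems as weighted automata~\cite{berstel}. Take a finite directed graph. Give each vertex $x$ a dimension $n_x$ and matrices $C_x$, $B_x$. Give each edge $x\to x'$ a letter and an $n_x\times n_{x'}$ matrix. Collect the edges with letter $j$ into a block matrix $N_j$. This yields a JLS of dimension $\sum_x n_x$, whose series $f(w)$ is the sum of $C_{x_0}W_1\cdots W_dB_{x_d}$ over the paths $x_0\to\cdots\to x_d$ that spell $w$. Here $W_k$ is the matrix of the $k$th edge. Disjoint unions of graphs add their series.

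In particular, suppose that $h[a,b]$ is a function of $\theta|_{[a,b]}$, that this function depends only on the length of the interval, and that it is zero for all large lengths. Then $h$ is the impulse response of a JLS driven by $\theta$: use one path for each nonzero coefficient in its expansion.
\end{remark}

In the examples, $h$ is centered and vanishes on all intervals that are not mentioned.

\begin{example}
\label{ex:trade}
Let $m=p=k=2^c$ and $d=2c+1$, with $c\ge1$. Let $\vect h[t-d+1,t]$ be white with identity covariance. Since $c_2(d)=k^2$, each entry can be given its own binary core, so $s_H=2$.

For any Hankel equivalent system, $f$ is supported on words of length $d$. The matrix $(f(w'w''))_{w',w''}$ has rank at most $n$, and it splits into nonzero blocks $H_0,\ldots,H_d$ according to $|w''|$. Both $H_0$ and $H_d$ have rank $k$, so $n\ge 2k+d-1$. Equality is attained by taking $h[t-d+1,t]$ to be
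\[
\eta(t)\,\eta_1(t-1)\cdots\eta_1(t-d+2)\,\eta(t-d+1)^\top ,
\]
where $\eta=(\xi_1,\ldots,\xi_k)^\top$. In this minimal dimension $H_1$ must have rank one. Since $H_0$ is obtained by stacking the $s$ column blocks of $H_1$, every realization of minimal dimension has $s\ge k$.
\end{example}

\begin{example}
\label{ex:hurwitz}
Let $\vect h[t,t]$ have identity covariance. In an equivalent system of either kind, $h[t,t]=\sum_{j=1}^{s-1}f(j)\xi_j(t)$. Hence $s_H=mp+1$. Output equivalence asks only that $\sum_j(x^\top f(j)u)^2=\|x\|^2\|u\|^2$ for all $x,u$. Finding $s_Y$ is thus Hurwitz's problem on composition of sums of squares~\cite{shapiro}. For $m=p=8$ the octonions give $s_Y=9$, while $s_H=65$.
\end{example}

\section{Algorithmic Setup}
\label{algorithm}
A response that ends by time $\ell$ and a response that starts at time $1$ or later can be correlated only through $\theta(1),\ldots,\theta(\ell)$. We measure the rank of this correlation.

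\begin{definition}
The \emph{overlap matrix} $O_\ell(K)$ is the infinite block matrix $(K(I,J))$. Its rows are indexed by the nonempty intervals $I=[a,b]$ with $1\le b\le\ell$. Its columns are indexed by the nonempty intervals $J=[a',b']$ with $1\le a'\le\ell$. Put $r_\ell=\rank O_\ell(K)$, and let $\rho(\Sigma)$ be the least positive integer such that $r_\ell\le\rho^\ell-1$ for all $\ell\ge1$.
\end{definition}

\begin{algorithm}[h]
\caption{Counting Modes}
\label{alg}
\textbf{Input} An upper bound $n$ on the dimension\\
$\E\HH$ and $\E[\HH\otimes\HH]$ for $T=5n$\\
\textbf{Output} $\rho$
\begin{algorithmic}[1]
\For{$\ell=1$ to $4n$}
\State Form the part of $O_\ell(K)$ with $a\ge2-n$ and $b'\le\ell+n-1$
\State $r_\ell\gets$ its rank
\EndFor
\State \Return $\max_{\ell\le4n}\lceil(1+r_\ell)^{1/\ell}\rceil$
\end{algorithmic}
\end{algorithm}

\begin{example}
\label{ex:gap}
In Example~\ref{ex:hurwitz} we have $r_\ell=mp\,\ell$, so $s_H=\rho$. Now let $m=3$, $p=1$, and let $h[t-1,t]$ be white with identity covariance. Then $r_\ell=3(\ell-1)\le2^\ell-1$, so $\rho=2$. With two modes only the cores $1$ and $11$ fit into an interval of length two, and the spectral density of $h[t-1,t]$ has rank at most two. Three modes suffice by Eq.~\eqref{count}. Here $s_H=\rho+1$.
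\end{example}

To turn ranks into a realization, we detach the coefficients in Eq.~\eqref{expansion} from their cores.

\begin{definition}
A \emph{source} is a map $g:\mathbb Z^2\to\R^{m\times p}$ that vanishes unless both arguments are nonnegative. For $I=[a,b]$ and $J=[a',b']$, its kernel $K_g(I,J)$ is
\[
\sum_t\vect g(b-t,t-a)\,\vect g(b'-t,t-a')^\top .
\]
Its \emph{depth} is $1+\min\{j:g(\cdot,j)\ne0\}$, which is infinite if $g=0$. Its \emph{boundary} is the sequence $g(0,\cdot)$. Its generating function is $\hat g=\sum_{i,j}g(i,j)\alpha^i\beta^j$.
\end{definition}

By Eq.~\eqref{expansion}, $K=\sum_vK_{g_v}$, and $g_v$ has depth at least $|v|$. For a finite family of sources, replacing $g_\mu$ by $\sum_\nu U_{\mu\nu}g_\nu$ with $U$ orthogonal preserves the sum of the kernels. We call this an orthogonal change.

The idea of the construction is as follows. A source of depth $\ell$ can be attached to any core of length at most $\ell$, and the supply of such cores grows like $s^\ell$. So only shallow sources are expensive. We will refactor the kernel so that at most $r_\ell$ sources have depth at most $\ell$, for all small $\ell$. The infinitely many long cores will be re--encoded with two letters.

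\section{Main Results}
\label{results}
We begin with the lower bound and the algorithm.

\begin{proposition}
\label{lower}
Every JLS satisfies $\rho\le s_H$. Algorithm~\ref{alg} returns $\rho$. For a rational JLS, $\rho$ is computable in polynomial time.
\end{proposition}
\begin{proof}
Let $\mathcal F$ be generated by $\theta(1),\ldots,\theta(\ell)$. If $I$ indexes a row and $J$ a column of $O_\ell(K)$, then $h[I]$ and $h[J]$ are conditionally independent given $\mathcal F$. So $K(I,J)$ is the covariance of their conditional expectations. The centered $\mathcal F$--measurable variables form a space of dimension $s^\ell-1$, whence
\begin{equation}
\label{cut}
r_\ell\le s^\ell-1 .
\end{equation}
Since $r_\ell$ depends only on $K$, this gives $\rho\le s_H$.

For $a\le1\le b\le\ell$ we have
\[
\E\big[h[a,b]\,\big|\,\mathcal F\big]=CA_{\theta(b)}\cdots A_{\theta(1)}N_0^{1-a}B .
\]
By the Cayley--Hamilton theorem, the rows with $a\ge2-n$ span all rows. Likewise the columns with $b'\le\ell+n-1$ span all columns. For $\ell\le4n$ these intervals have length less than $5n$, so the algorithm computes $r_\ell$ correctly.

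All entries of the matrices $\E[h[I]\,|\,\mathcal F]$ lie in the span of the entries of the products $A_{\theta(b)}\cdots A_{\theta(a)}$ with $1\le a\le b\le\ell$. Thus $r_\ell\le n^2\ell(\ell+1)/2$. For $\ell\ge4n$ this is at most $\ell^3(\ell+1)/32\le2^\ell-1$. Hence the output is correct whenever it is at least $2$.

If the output is $1$, then $h[1,d]$ is deterministic for $d\le4n$. So $CN_{w'}N_jN_{w''}B=0$ whenever $j\ne0$ and $|w'|,|w''|<n$. Words of length less than $n$ already give the full span of the rows of all $CN_{w'}$, and of the columns of all $N_{w''}B$. Therefore $K=0$ and $\rho=1$.

Finally, $\E[h[I]\otimes h[J]]$ is a product of $C\otimes C$, one factor for each time in $I\cup J$, and $B\otimes B$. Each factor is $\sum_i\pi_iA_i\otimes A_i$, $N_0\otimes I_n$ or $I_n\otimes N_0$. So the input of the algorithm is computable in polynomial time.
\end{proof}

For the upper bound, fix a real polynomial $\chi$ with $\chi(0)=1$ and an integer $D$. Let $\mathcal V$ be the space of sources with
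\[
\hat g=\frac{P(\alpha,\beta)}{\chi(\alpha)\chi(\beta)},
\]
where $P$ is an $m\times p$ matrix polynomial of total degree at most $D$. The next lemma adapts the principle that a minimum--phase factor puts the most energy into its leading coefficient. What matters here is that the argument stays inside $\mathcal V$.

\begin{lemma}
\label{front}
For every finite family in $\mathcal V$ there are $g_1,\ldots,g_k\in\mathcal V$ with the same sum of kernels and with linearly independent boundaries. Moreover $k\le mp(D+1)$.
\end{lemma}
\begin{proof}
Identify a source with the coefficient vector of its numerator $P$. Each entry of the sum of the kernels of a family is a linear function of $Q=\sum_\nu P_\nu P_\nu^\top$. Consider the matrices $Q\succeq0$ with the same kernel and the same trace as the given family. They form a nonempty compact set. On this set maximize $\sum_\nu\|P_\nu(0,\beta)\|^2$, which is also linear in $Q$. Here the norm is the Euclidean norm of the coefficients. Write a maximizer as $\sum_{\nu\le k}P_\nu P_\nu^\top$ with linearly independent $P_\nu$.

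Suppose that the polynomials $P_\nu(0,\beta)$ are dependent. After an orthogonal change, $P_1(0,\beta)=0$ and $P_1\ne0$. Write $P_1=\alpha^cR$ with $c\ge1$ and $R(0,\beta)\ne0$, and replace $P_1$ by $\beta^cR$. This preserves its total degree and its norm. The new source is $(i,j)\mapsto g_1(i+c,j-c)$, and it has the same kernel, by a shift of the summation index $t$. The objective has strictly increased, which is a contradiction.

The boundary of $g_\nu$ has generating function $P_\nu(0,\beta)/\chi(\beta)$. So the boundaries are independent, and they lie in a space of dimension $mp(D+1)$.
\end{proof}

\begin{lemma}
\label{depth}
Let $g_1,\ldots,g_k$ have independent boundaries, and put $K'=\sum_\nu K_{g_\nu}$. There is an orthogonal change after which, for every $\ell$, at most $\rank O_\ell(K')$ of the sources have depth at most $\ell$.
\end{lemma}
\begin{proof}
Let $Z_\ell$ be the space of $z\in\R^k$ such that $\sum_\nu z_\nu g_\nu(i,j)=0$ for all $i$ and all $j<\ell$. These spaces decrease with $\ell$. Choose an orthonormal basis of $\R^k$ that contains a basis of each of them. After the corresponding change, exactly $k-\dim Z_\ell$ sources have depth at most $\ell$.

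In an entry of $O_\ell(K')$ only times $t$ with $1\le a'\le t\le b\le\ell$ contribute. Hence $O_\ell(K')=UV$, with inner index $(t,\nu)\in[\ell]\times[k]$ and
\begin{align*}
U_{I,(t,\nu)}&=\vect g_\nu(b-t,t-a),\\
V_{(t,\nu),J}&=\vect g_\nu(b'-t,t-a')^\top .
\end{align*}
The matrix $U$ is injective. Indeed, given $x\ne0$, let $t$ be least with $x_{t,\cdot}\ne0$. The rows of $Ux$ with $b=t$ list the values of $\sum_\nu x_{t,\nu}g_\nu(0,\cdot)$, which is nonzero. So $\rank O_\ell(K')=\rank V$. The $k$ rows of $V$ with $t=\ell$ have left null space exactly $Z_\ell$. Thus $\rank V\ge k-\dim Z_\ell$.
\end{proof}

Next we treat the long cores. Put $q=\max(1,\lceil2\log_2n\rceil)$, and let $L$ be the least integer with
\begin{equation}
\label{defL}
L\ge2q+1,\qquad 2^{L-1}\ge mp(2n+L).
\end{equation}
Then $L=O(\log(2nmp))$. Write $K=K_{\le}+K_{>}$, where $K_\le$ collects the cores of length at most $L$.

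\begin{lemma}
\label{tail}
There is a two--mode JLS of dimension $O(n^3qL)$ with mean zero and kernel $K_>$, in which all cores of length at most $L$ have source zero.
\end{lemma}
\begin{proof}
Let $\mathcal S=\sum_{j\ge0}N_j\otimes N_j$ and $\mathcal N=\sum_{j\ge1}N_j\otimes N_j$. The swap transform~\cite{srd,choi} is the linear bijection that sends $W\otimes W$ to $\vect(W)\vect(W)^\top$. It shows that the contribution to $K$ of the cores of length $\lambda\ge2$ is determined by $C$, $N_0$, $B$ and
\[
\sum_{v\text{ core},\,|v|=\lambda}N_v\otimes N_v=\mathcal N\mathcal S^{\lambda-2}\mathcal N .
\]
It also shows that any sum of terms $W\otimes W$ can be rewritten with $n^2\le2^q$ terms, since its image is positive semi--definite of order $n^2$. So we can write
\begin{gather*}
\mathcal S^q=\sum_uX_u\otimes X_u,\qquad \mathcal S^q\mathcal N=\sum_uY_u\otimes Y_u,\\
\mathcal N\mathcal S^{e+q}=\sum_uZ_{e,u}\otimes Z_{e,u},
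\end{gather*}
where $u$ runs over $\{0,1\}^q$ and $L-2q-1\le e\le L-q-2$. For $k\ge0$ and $u_0,\ldots,u_{k+1}\in\{0,1\}^q$ put
\begin{align*}
v&=1\,0^e\,u_0u_1\cdots u_ku_{k+1}\,1,\\
W_v&=Z_{e,u_0}X_{u_1}\cdots X_{u_k}Y_{u_{k+1}} .
\end{align*}
The lengths $2+e+(k+2)q$ run over the integers $\lambda>L$, each arising from exactly one pair $(e,k)$. Hence $W_v$ is well defined, and $\sum_{|v|=\lambda}W_v\otimes W_v=\mathcal N\mathcal S^{\lambda-2}\mathcal N$. The series that sends $0^iv0^j$ to $CN_0^iW_vN_0^jB$, and all other words to zero, therefore has kernel $K_>$.

To realize it, use Remark~\ref{graphs} with all vertices of dimension $n$. Take a first vertex carrying $C$ and a last vertex carrying $B$, each with a loop labeled $(0,N_0)$. Join the first vertex to a central vertex by paths that spell $10^eu$ with product $Z_{e,u}$. Attach to the central vertex cycles that spell $u$ with product $X_u$. Join it to the last vertex by paths that spell $u1$ with product $Y_u$. There are $O(q2^qL)$ vertices, and $2^q\le2n^2$.
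\end{proof}

\begin{theorem}
\label{main}
Every JLS of the form~\eqref{jls} satisfies
\[
\rho\le s_H\le\rho+1 .
\]
There is a Hankel equivalent JLS with $\rho+1$ modes, with any prescribed positive probabilities, whose dimension is bounded by a fixed polynomial in $n,m,p$. It can be chosen mean--square stable if $\Sigma$ is.
\end{theorem}
\begin{proof}
The lower bound is in Proposition~\ref{lower}. For the upper bound take $\chi(z)=\det(I-zN_0)$ and $D=2n+L-1$. Since
\[
\hat g_v=\beta^{|v|-1}C(I-\alpha N_0)^{-1}N_v(I-\beta N_0)^{-1}B ,
\]
the sources with $|v|\le L$ lie in $\mathcal V$. A source of depth greater than $\ell$ contributes nothing to $O_\ell$, because there $t-a'\le\ell-1$. So $O_\ell(K_\le)=O_\ell(K)$ for $\ell\le L$.

By Lemmas~\ref{front} and~\ref{depth}, $K_\le=\sum_{\nu\le k}K_{g_\nu}$ with $g_\nu\in\mathcal V$. By Eq.~\eqref{defL}, $k\le2^{L-1}\le c_{\rho+1}(L)$. For $\ell\le L$, the number of these sources with depth at most $\ell$ is at most
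\[
r_\ell\le\rho^\ell-1<\rho(\rho+1)^{\ell-1}=c_{\rho+1}(\ell).
\]
Order the sources by depth, and order the cores over $\{0,\ldots,\rho\}$ by length. By the two counts, the $\nu$th core $v_\nu$ has length at most $L$ and at most the depth of $g_\nu$. Define
\[
f_\nu(0^iv_\nu0^j)=g_\nu(i,\,j+|v_\nu|-1),
\]
and let $f_\nu$ vanish on all other words. The source of $v_\nu$ in this series is exactly $g_\nu$.

We check that $f_\nu$ is the series of a JLS. Let $e(i)\in\R^{D+1}$ list the coefficients of $z^i$ in $z^c/\chi(z)$ for $0\le c\le D$. Since $\deg\chi\le D+1$, we have $e(i)=F^ie(0)$ for a companion matrix $F$. If $P$ is the block matrix of numerator coefficients of $g_\nu$, then
\[
g_\nu(i,j)=(F^ie(0)\otimes I_m)^\top P\,(F^je(0)\otimes I_p).
\]
So $f_\nu$ is realized by a path that spells $v_\nu$, with a $0$--loop at each end. The loops carry $F^\top\otimes I_m$ and $F\otimes I_p$, and the product along the path is $P(F^{|v_\nu|-1}\otimes I_p)$.

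Let $f'$ be the sum of the series $f_\nu$, the series of Lemma~\ref{tail}, and the series $0^d\mapsto CN_0^dB$. No core is used twice. By Eq.~\eqref{expansion}, the resulting JLS has the same mean as $\Sigma$ and has kernel $K_\le+K_>=K$. It has $\rho+1$ modes with arbitrary probabilities. Its dimension is at most
\[
k(L+1)(D+1)\max(m,p)+O(n^3qL).
\]

For stability, let $N'_j,B',C'$ be its matrices. Restrict to the span of the columns of all $N'_wB'$, and factor out the common null space of all $C'N'_w$. This preserves $f'$. Each entry of $N'_w$ is now a fixed linear combination of entries of $f'(w'ww'')$, with $w',w''$ in a fixed finite set. If $\Sigma$ is mean--square stable, then
\[
\sum_{|w|=d}\|f'(w)\|_F^2=\E\|h[1,d]\|_F^2\to0 .
\]
Hence $\sum_{|w|=d}\|N'_w\|_F^2\to0$. This sum is the mean--square norm of a product of $d$ modes of the new system.
\end{proof}

A short delay removes the need for more than two modes.

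\begin{corollary}
\label{delay}
If the input of a JLS is delayed by $\delta\ge L$ steps, where $L=O(\log(2nmp))$ is given by Eq.~\eqref{defL}, then the delayed system has $s_H\le2$.
\end{corollary}
\begin{proof}
The delayed impulse response is $h[a+\delta,b]$, so each source $g(i,j)$ becomes $g(i,j-\delta)$. The $k\le c_2(L)$ sources in the preceding proof now have depth greater than $L$. Attach them to distinct binary cores $v_\nu$ of length at most $L$, using paths that spell $v_\nu0^{\delta-|v_\nu|+1}$. The other two series use only the letters $0$ and $1$, and we append $0^\delta$ to their words.
\end{proof}

We turn to hardness. The instances are produced by the following lemma.

\begin{lemma}
\label{build}
Let $g_1,\ldots,g_k$ be rational scalar sources supported in $[0,D]^2$, and let $\gamma_\nu>0$ be rational. In time polynomial in $D$ and the size of the data, one can construct a rational JLS with $m=p=1$, strictly triangular modes, mean zero and kernel $\sum_\nu\gamma_\nu K_{g_\nu}$.
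\end{lemma}
\begin{proof}
Use the basis $e_0,\ldots,e_D,e'_D,\ldots,e'_0$. Let $B=e_0$ and $C=e_0'^\top$. Let $N_0e_j=e_{j+1}$ and $N_0e'_i=e'_{i-1}$, where vectors out of range are zero. Let $M_\nu e_j=\sum_ig_\nu(i,j)e'_i$ and $M_\nu e'_i=0$. Take an integer $c$ with $c^2>\sum_\nu\gamma_\nu$. The modes are $N_0\pm cM_\nu$, each with probability $\gamma_\nu/(2c^2)$, and $N_0$ with the remaining probability. Then $h[a,b]=\sum_{\nu,t}g_\nu(b-t,t-a)\zeta_\nu(t)$, where the $\zeta_\nu(t)\in\{0,\pm c\}$ are centered and uncorrelated with variance $\gamma_\nu$.
\end{proof}

Gaussian elimination writes a rational positive semi--definite matrix as $\sum_\nu\gamma_\nu x_\nu x_\nu^\top$ with rational data. So Lemma~\ref{build} also covers white vector noises with rational covariance.

We next construct spectral densities whose low--rank parts encode binary choices. Let
\begin{gather*}
\Lambda=\diag(2,\ldots,k+1),\\
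\Gamma=\Lambda+\Lambda^{-1},\qquad\Delta=\Lambda-\Lambda^{-1}.
\end{gather*}
For $S\subseteq[k]$ let $E_S$ be the coordinate projection, and put $P_S=\Lambda^{-1}+\Delta E_S$. Then $P_S^{-1}=P_{S^c}$ and $P_S+P_S^{-1}=\Gamma$. For symmetric $U,V$, and with $\Theta=\Gamma+2(z+z^{-1})I$, define
\[
\Phi(U,V)=\begin{bmatrix}\Theta+3U&z^2I+2z\Gamma+4I\\ z^{-2}I+2z^{-1}\Gamma+4I&\Theta+3V\end{bmatrix}.
\]
Multiplying out gives
\begin{equation}
\label{factor}
\begin{gathered}
\Phi(P_S,P_{S^c})=G_S(z)\,P_S^{-1}\,G_S(1/z)^\top,\\
G_S(z)=\begin{bmatrix}2zP_S+z^2I\\ P_S+2zI\end{bmatrix}.
\end{gathered}
\end{equation}

\begin{lemma}
\label{rigid}
Let $X$ be a constant real symmetric matrix such that $\Phi(U,V)-X$ has rank at most $k$ for all $z\ne0$. Then, for some $S\subseteq[k]$,
\[
X=3(U-P_S)\oplus3(V-P_{S^c}).
\]
\end{lemma}
\begin{proof}
Let the constant term of $\Phi(U,V)-X$ have diagonal blocks $Y_1,Y_2$ and upper right block $Y$. For large $z$ the upper right block of $\Phi(U,V)-X$ is invertible, so its Schur complement vanishes. With $\varepsilon=1/z$ and identity matrices suppressed, this reads
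\begin{multline*}
(2+\varepsilon Y_2+2\varepsilon^2)(1+2\varepsilon\Gamma+\varepsilon^2Y)^{-1}(2+\varepsilon Y_1+2\varepsilon^2)\\
=Y^\top+2\varepsilon\Gamma+\varepsilon^2 .
\end{multline*}
The coefficients of $1$, $\varepsilon$ and $\varepsilon^2$ give, in turn,
\begin{gather*}
Y=4I,\qquad Y_1+Y_2=5\Gamma,\\
(Y_2-4\Gamma)(Y_1-4\Gamma)=9I .
\end{gather*}
Put $Y_1=\Gamma+3P$. Then $Y_2=4\Gamma-3P$ and $P(\Gamma-P)=I$. So $\Gamma=P+P^{-1}$ and $Y_2=\Gamma+3P^{-1}$. Thus $P$ commutes with $\Gamma$, whose diagonal entries are distinct, and $P$ is diagonal. Each $P_{ii}$ equals $\Lambda_{ii}$ or $\Lambda_{ii}^{-1}$, which means that $P=P_S$ for some $S$.
\end{proof}

\begin{theorem}
\label{hard}
Fix $s\ge2$. It is NP--hard to decide whether a rational JLS has $s_H\le s$, even if $m=p=1$ and the modes are strictly triangular. Consequently it is NP--hard to decide whether $s_H=\rho$.
\end{theorem}
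\begin{proof}
We reduce from vertex cover~\cite{karp}. We are given a graph on $[k]$ with adjacency matrix $M$ and a bound $0\le\kappa\le k$. By adding isolated vertices we may assume that $k=c_s(\ell)$ for some $\ell\ge1$. There are then $(s-1)k$ cores of length $\ell+1$, and $s(s-1)k\ge2k$ cores of length $\ell+2$.

\emph{The density.} With $\epsilon=1/(k(k+1))$ put
\[
R_1=\Delta^{-1}+\epsilon M,\quad R_2=\Delta^{-1}+\epsilon(\mathbf 1\mathbf 1^\top-\kappa I).
\]
Both perturbations have spectral norm at most $1/(k+1)$, which is less than every diagonal entry of $\Delta^{-1}$. So $0\prec R_i\preceq2\Delta^{-1}$. Let
\begin{align*}
\Psi&=\Phi(\Lambda^{-1}+R_1^{-1},\,\Lambda^{-1}+R_2^{-1}),\\
X_S&=3(R_1^{-1}-\Delta E_S)\oplus3(R_2^{-1}-\Delta E_{S^c}).
\end{align*}
Then $\Psi=\Phi(P_S,P_{S^c})+X_S$ for every $S$. For $R\succ0$, the inequality $\Delta E_S\preceq R^{-1}$ is equivalent to $R[S]\preceq\Delta[S]^{-1}$. Therefore $X_S\succeq0$ if and only if $M[S]\preceq0$ and $|S^c|\le\kappa$. As $M$ has zero diagonal, this says that $S^c$ is a vertex cover of size at most $\kappa$.

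\emph{The system.} Average the decompositions of $\Psi$ for $S=\emptyset$ and $S=[k]$. The averaged remainder is
\[
3(R_1^{-1}-\Delta/2)\oplus3(R_2^{-1}-\Delta/2)\succeq0 .
\]
By Eq.~\eqref{factor}, $\Psi$ is therefore the density of a moving average of order two, with rational coefficients and noise covariance. Append $(s-1)k$ further white components, uncorrelated with it, to get a process $\psi$ with density $\Psi\oplus I_{(s-1)k}$. Give component $c$ the width $w_c=\ell+2$ if $c\le2k$, and $w_c=\ell+1$ otherwise. With $d_c=\ell+2c$, set
\begin{equation}
\label{embed}
\begin{aligned}
h[t-d_c+1,\,t]&=\psi_c(t),\\
h[t-w_c+1,\,t-w_c+d_c+1]&=\psi_c(t),
\end{aligned}
\end{equation}
and let $h$ vanish on all other intervals. The lengths $d_c$ and $d_c+1$ are all distinct. The two intervals meet in $I_c(t)=[t-w_c+1,t]$, which contains the times of all noises in $\psi_c(t)$. So Lemma~\ref{build} gives, in polynomial time, a JLS $\Sigma$ with the mean and kernel of $h$.

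\emph{A cover gives $s$ modes.} Suppose $X_S\succeq0$. Drive $G_S(z)P_S^{-1/2}$ by the $k$ cores of length at most $\ell$. Drive the appended components by the cores of length $\ell+1$, and drive $X_S^{1/2}$ by $2k$ cores of length $\ell+2$. The resulting process has density $\Psi\oplus I_{(s-1)k}$, and its component $c$ at time $t$ depends only on $\theta|_{I_c(t)}$. By Eq.~\eqref{embed} and Remark~\ref{graphs}, $s_H\le s$.

\emph{$s$ modes give a cover.} Take a Hankel equivalent system with at most $s$ modes. Its responses on the two intervals in Eq.~\eqref{embed} are centered, and their difference has variance zero. So they coincide. Every finite mode sequence has positive probability, so their common value $\psi'_c(t)$ depends only on $\theta|_{I_c(t)}$. The process $\psi'$ has density $\Psi\oplus I_{(s-1)k}$.

Expand $\psi'(t)$ in the noises $\xi_v(t-\tau)$. Cores longer than $\ell+2$ do not occur. Cores of length $\ell+2$ occur only for $c\le2k$ and $\tau=0$, so they contribute a constant $X\oplus0$ to the density, with $X\succeq0$. There are at most $c_s(\ell+1)=sk$ other cores, and each contributes a term of rank at most one. Hence $\rank(\Psi-X)\le sk-(s-1)k=k$ for all $z\ne0$. By Lemma~\ref{rigid}, $X=X_S$ for some $S$, and $S^c$ is a vertex cover of size at most $\kappa$.

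For the last assertion, compute $\rho$. If $\rho\ne s$, Theorem~\ref{main} decides whether $s_H\le s$. If $\rho=s$, then $s_H\le s$ is equivalent to $s_H=\rho$.
\end{proof}

For output equivalence we use the following theorem of~\cite{bglr}, in the form stated in~\cite{abss}. Fix $c>1$. Given subsets of a finite set and an integer $\kappa\ge1$, it is NP--hard to distinguish between two cases: some $\kappa$ of the subsets partition the set, or every cover uses at least $c\kappa$ of them. Passing from covers to sparse solutions of a linear system also follows~\cite{abss}.

\begin{theorem}
\label{inapprox}
For rational JLS it is NP--hard to approximate $s_Y$ within any constant factor, even if $m=p=1$ and the modes are strictly triangular.
\end{theorem}
\begin{proof}
Let $M$ be the incidence matrix, with one column for each of the $k$ subsets. If $Mx=\mathbf 1$ has no solution, there is no partition. Otherwise compute a rational solution $x^*$ and the orthogonal projection $\Pi$ onto $\ker M$. Put $\mu=2k+2\|x^*\|^2$.

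\emph{The system.} Let $x$ be either $x^*$ or a $0/1$ solution of $Mx=\mathbf 1$. Consider a white process $(\omega,\psi^-,\psi^+,\eta)$ with values in $\R\times\R^k\times\R^k\times\R^k$ and covariances
\begin{gather*}
\Cov(\omega)=1,\quad \Cov(\psi^\pm)=\mu I,\quad \Cov(\eta)=\mu\Pi,\\
\Cov(\psi^-,\psi^+)=\diag(x),\quad \Cov(\eta,\omega)=x^*-x,
\end{gather*}
all other blocks being zero. This matrix is positive semi--definite, because $|x_j|\le\mu$, $x^*-x\in\ker M$ and $\|x^*-x\|^2\le\mu$.

Put $e_j=k^2+j$ and $e'_j=2k^2+kj$. The numbers $0$, $e_j$, $e'_l$ and $e_j+e'_l$, for $j,l\in[k]$, are all distinct. Set
\begin{align*}
h[t,t]&=\omega(t),& h[t-e_j,t+e'_j]&=\eta_j(t),\\
h[t-e_j,t]&=\psi^-_j(t),& h[t,t+e'_j]&=\psi^+_j(t),
\end{align*}
and let $h$ vanish on all other intervals. Call its kernel $K_x$. All these intervals contain $t$, so Lemma~\ref{build} gives a JLS $\Sigma$ with mean zero and kernel $K_{x^*}$.

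Only the covariances of the pairs $(\psi_j^-(t),\psi_j^+(t))$ and $(\omega(t),\eta_j(t))$ depend on $x$. They appear together in Eq.~\eqref{sym}, and their sum is $x^*_j$. So every centered JLS with kernel $K_x$ is output equivalent to $\Sigma$.

\emph{A partition gives few modes.} Let $x$ be the indicator of a partition into $\kappa$ subsets, and use $\kappa+2$ modes. The $\kappa+1$ cores of length one supply $\omega$, and a noise $\zeta_j$ for each $j$ with $x_j=1$. Let $\zeta_j=0$ for the other $j$, and put
\begin{align*}
\psi_j^\pm&=\zeta_j+\sqrt{\mu-x_j}\;\nu_j^\pm,\\
\eta&=(x^*-x)\omega+\big(\mu\Pi-(x^*-x)(x^*-x)^\top\big)^{1/2}\nu^0 .
\end{align*}
The $3k$ components of $\nu^-,\nu^+,\nu^0$ are the noises of distinct cores of length $k^2+2$, of which there are more than $3k$. For $\nu^-(t)$ and $\nu^0(t)$ use the window that ends at $t$. For $\nu^+(t)$ use the window that starts at $t$. Each response then depends only on the modes in its own interval, and the kernel is $K_x$. By Remark~\ref{graphs}, $s_Y\le\kappa+2$.

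\emph{Few modes give a small cover.} Take an output equivalent system with $s$ modes. Let $\omega,\psi^\pm,\eta$ now denote its responses on the same intervals, for $t=1$. Eq.~\eqref{sym} determines every variance, so its response vanishes on $[1-e_j,1+e'_l]$ for $j\ne l$. Applying Eq.~\eqref{sym} to the pairs $(\eta_j,\eta_l)$ and $(\psi^-_j,\psi^+_l)$ then gives
\[
\Cov(\eta)=\mu\Pi,\qquad\Cov(\psi^-,\psi^+)=\diag(x),
\]
where $x=x^*-\Cov(\eta,\omega)$. The first identity implies $M\eta=0$ almost surely. So $Mx=\mathbf 1$, and the support of $x$ is a cover. The matrix $\diag(x)$ is a submatrix of the overlap matrix $O_1$ of this system. By Eq.~\eqref{cut}, the cover has at most $s-1$ members.

Thus $s_Y\le\kappa+2$ in the first case of the gap problem, and $s_Y\ge c\kappa+1$ in the second. The ratio is at least $c/3$, and $c$ is arbitrary.
\end{proof}

Taken together, Theorems~\ref{main} and~\ref{hard} show that Algorithm~\ref{alg} has the best additive accuracy possible in polynomial time, unless $\mathrm P=\mathrm{NP}$. The upper bound $\rho+1$ also holds for $s_Y$. The lower bound does not, by Example~\ref{ex:hurwitz}, and Theorem~\ref{inapprox} rules out an efficient substitute under the same hypothesis.

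\section{Conclusion}
\label{conclusions}
We studied the number of modes that second--order statistics force on a JLS with i.i.d.\ switching when the state dimension is free. For the statistics of the impulse response, the ranks of the overlap matrices give this number to within one, and the last unit is NP--hard to determine. For the statistics of outputs under single inputs, even a constant--factor estimate is NP--hard. The difficulty anticipated in~\cite{srd} thus persists when the dimension is free, but its size depends on whether two inputs can be applied under one switching sequence.

Several questions remain. Our dimension bound concerns $\rho+1$ modes. When $\rho$ modes suffice, we do not know how large the dimension must be, nor whether $s_H$ is computable for systems with infinite impulse response. We have also assumed exact moments, and a finite--sample version would have to replace ranks by singular values. Finally, under Markov switching the responses on disjoint intervals are correlated, and the orthogonal expansion used here is no longer available.

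\end{document}
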